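# How Often Must an Accelerated Cyclic Method Extrapolate? Tight Bounds for Span Methods on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic block coordinate methods can be accelerated by adding an extrapolation term to their partial gradients. The A-CODER method of Lin, Song, and Diakonikolas recomputes this term in every cycle, using an additional full gradient. We determine what is lost when such corrections are made less often. We consider linear-span methods that run $K$ cycles over $m\ge3$ blocks and make $S$ corrections, $1\le S\le K$. The cycles have a fixed order and a fixed step size $\omega/\ell$, where $\ell$ is the block Lipschitz constant and $0<\omega\le1$. On convex quadratics of unrestricted dimension with a minimizer within distance $R$, we show that the optimal worst-case error is
$$\frac{\ell R^2}{K^2}\Big(\frac KS\Big)^{\beta},\qquad \beta=\frac2\pi\arctan\Big(\frac{\omega}{2-\omega}\cot\frac\pi m\Big),$$
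up to factors depending only on $m$ and $\omega$. In this class, the rate $1/K^2$ therefore requires corrections in a constant fraction of the cycles, however small the fixed step size. The lower bound allows $m$ rounds of gradient queries per correction, while the matching method uses one full gradient. We also obtain matching linear rates for ill-conditioned quadratics with quadratic growth.

## 1 Introduction

Block coordinate methods solve large optimization problems through inexpensive updates of a few variables at a time. When the blocks are sampled at random, these updates combine well with momentum (Nesterov, 2012). Many solvers instead visit the blocks in a fixed cyclic order.

The partial gradients collected in one cycle are evaluated at different points, and together they generally do not form a gradient field. This complicates the analysis of the basic method (Beck and Tetruashvili, 2013), and it is a more serious obstacle to acceleration. Even for a quadratic objective, the iteration matrix of a cycle can have complex eigenvalues.

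Song and Diakonikolas (2021) proposed to compensate for the discrepancy by gradient extrapolation. Lin, Song, and Diakonikolas (2023) combined this idea with momentum in A-CODER, which has error $O(1/K^2)$ after $K$ cycles. In each iteration, A-CODER compares a full gradient with the partial gradients of the preceding cycle and feeds the difference into the next cycle.

It is tempting to amortize this work, as variance-reduced methods amortize their full gradients. One could refresh the extrapolation term occasionally and either reuse it or omit it in between. We ask how far the number of such corrections can be reduced, and what the best possible rate becomes when it is.

### 1.1 Contributions

We study the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{P}$$
where $f$ is a convex quadratic with $m\ge3$ blocks and block Lipschitz constant $\ell$. The methods we consider run $K$ cycles with a fixed order and step size $\omega/\ell$, $0<\omega\le1$, and form arbitrary linear combinations of the results. They also make $S$ *corrections*, $1\le S\le K$. In a correction they may evaluate gradients, split vectors into blocks, and form new extrapolation terms. Section 2 gives the precise model.

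We prove that the optimal worst-case error in this model is
$$\Theta\Big(\frac{\ell R^2}{K^{2-\beta}S^{\beta}}\Big),$$
with $\beta\in(0,1)$ as in the abstract and constants depending on $m$ and $\omega$ (Theorems 1 and 2). For the standard step size $1/\ell$, the rate is $K^{-1-2/m}S^{-1+2/m}$.

A-CODER belongs to this class with $S=K$. The lower bound shows that no method in the class retains its rate with $S=o(K)$. The upper bound shows that occasional corrections are nevertheless useful: every polynomial increase in $S$ improves the rate polynomially. Under quadratic growth with a sufficiently large condition number $\kappa$, making one correction per $p$ cycles replaces the accelerated factor $\sqrt\kappa$ by $\sqrt{\kappa p^\beta}$ (Theorem 3).

The main difficulty is the dependence on $S$. Without corrections, the iterates are polynomials in one matrix applied to one vector, and a lower bound can be read from the spectrum. A single correction leaves this Krylov space. We construct a rational family of small problems in which the eigenvalues of a cycle depend holomorphically on a complex parameter, whereas corrections also see its conjugate. Along a suitable curve of parameters, a cycle creates two poles in the unit disc and a correction creates $O(K/S)$. Controlling these poles gives the lower bound.

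### 1.2 Further Discussion of Related Work

Sun and Ye (2021) proved lower bounds for unaccelerated cyclic coordinate descent. Kamri, Glineur, Hendrickx, and Necoara (2025) gave numerical evidence that a cyclic version of accelerated random coordinate descent is slower than $1/K^2$. Bertrand and Massias (2021) studied Anderson acceleration of cycles, identified nonsymmetry as the obstacle, and proved accelerated bounds for forward-backward cycles. Span models for lower bounds are classical (Nesterov, 2004). We know of no earlier tradeoff between cycles and corrections.

The angle that determines $\beta$ has antecedents. Badea and Seifert (2016) use sector-type bounds for products of projections. Pratapsi, Gouveia, Novo, and Galvão (2025) characterize the traces of products of $m$ rank-one projections, and the corner of their region has our angle for $\omega=1$. Lemma 4 uses the Fourier proof of the isoperimetric inequality for polygons (Schoenberg, 1950).

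Our algorithm draws on generating-function constructions of iterative methods (Niethammer and Varga, 1983) and on discrete fractional integration (Lubich, 1986). Its outer loop is the accelerated proximal point method (Güler, 1992), with the relative error criterion of Monteiro and Svaiter (2013).

### 1.3 Outline of the Paper

Section 2 defines the model. Section 3 presents the lower bound, Section 4 the matching algorithm, and Section 5 the scope of the results. The proofs are in Appendices A and B.

## 2 Notation and Preliminaries

We write $[m]=\{1,\dots,m\}$, $\mathrm i=\sqrt{-1}$, and $\|\cdot\|$ for the Euclidean and operator norms. The $j$-th blocks of $x$ and $\nabla f$ are $x^{(j)}$ and $\nabla^{(j)}f$, and $E_j$ is the orthogonal projection onto block $j$.

A rational function is *regular* if it has no pole in the closed unit disc. For vectors and matrices, this is meant entrywise. A *finite Blaschke product* is a regular function of modulus one on the unit circle.

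**Problem definition.** We start at the origin and write $f^*=\min f$.

**Assumption 1.** The function $f$ is a convex quadratic with Hessian $H$ and $m\ge3$ blocks. The diagonal blocks satisfy $H_{jj}\preceq\ell I$, and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.

The next assumption is used only in Theorem 3.

**Assumption 2.** Every nonzero eigenvalue of $H$ is at least $\gamma>0$.

Fix a step size $\eta=\omega/\ell$ with $0<\omega\le1$, and put
$$\theta=\arctan\Big(\frac{\omega}{2-\omega}\cot\frac\pi m\Big),\qquad\beta=\frac{2\theta}{\pi},\qquad\alpha=2-\beta.$$
Unless stated otherwise, constants depend only on $m$ and $\omega$. The symbols $c,C$ denote positive constants that may change between occurrences.

**Cycles and corrections.** For a *shift* $b\in\mathbb R^d$, let $T_b(x)$ be the result of the successive updates
$$x^{(j)}\leftarrow x^{(j)}-\eta\big(\nabla^{(j)}f(x)+b^{(j)}\big),\qquad j=1,\dots,m.$$

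**Definition 1.** A *$(K,S)$-method* maintains linear subspaces $W\subseteq V\subseteq\mathbb R^d$, both initially $\{0\}$. It performs at most $K$ cycles and at most $S$ corrections, in any order, and outputs a point of $V$.

- A *cycle* chooses $x\in V$ and $b\in W$ and replaces $V$ by $V+\operatorname{span}\{T_b(x)\}$.
- A *correction* replaces $V$ by $\operatorname{span}\{E_jx,\ E_j\nabla f(x):x\in V,\ j\in[m]\}$, does so $m$ times in succession, and then sets $W=V$.

The choices may be random and may depend on $f$ in any way. Old shifts can be reused, rescaled, and combined for free. One correction can simulate a full gradient evaluation, or a cycle with any order and any step sizes. Momentum and Anderson extrapolation of $T_0$ need no corrections.

A-CODER, applied without a regularizer and with Lipschitz parameter $L$, is a $(K,K)$-method with $\eta=2/(5L)$. Indeed, in the notation of its Algorithm 1, $y_k-x_k=-(a_k^2/A_k)q_k=-\eta q_k$. After reversing the block labels, this reads
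$$y_k=T_{b_k}(x_k),\qquad b_k=\frac{a_{k-1}}{a_k}\big(\nabla f(x_{k-1})-p_{k-1}\big),\qquad p_k=\frac{x_k-y_k}{\eta}-b_k.$$
Its other updates are linear combinations.

Replacing $f$ by $\eta f$ gives $\eta=1$ and $\ell=\omega$. We use this normalization everywhere except in the statements of the theorems and in Corollary 1.

## 3 Lower Bound

The hard instance is a direct sum of least-squares problems with residuals in $\mathbb C^2$. Updating block $j$ multiplies a residual by a Hermitian matrix $P_j$. We first construct these matrices so that the eigenvalues of their product are prescribed exactly.

Let $\mathcal R$ be the ring of functions $F(\rho,t)/D(\rho,t)$, where $F$ is a complex polynomial and $D$ is a real polynomial with $D(0,t)\equiv1$. Put $\Lambda=\operatorname{diag}(\sqrt\rho,1)$ and $\hat X=\Lambda^{-1}X\Lambda$.

**Lemma 1.** *There are constants $\rho_0,C_0>0$ and Hermitian $2\times2$ matrices $P_1,\dots,P_m$, defined for $0<\rho\le\rho_0$ and $|t|\le1$, with the following properties.*

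1. *The entries of $\hat P_j$ belong to $\mathcal R$, and its second row equals $(0,1)$ at $\rho=0$.*
2. *The product $\hat P_m\cdots\hat P_1$ is lower triangular with diagonal $\big((1-\omega)^m/\lambda,\ \lambda\big)$, where $\lambda=1-\rho(1+\mathrm it\tan\theta)$.*
3. *If $1-t^2\ge C_0\rho$, the matrices $G_j=I-P_j$ satisfy $0\preceq G_j\preceq\omega I$ and $\sum_jG_j\succeq c\rho I$.*

We next let the parameters depend on a complex variable $\zeta$. For an integer $p\ge1$, define
$$\varphi(\zeta)=1+\sum_{l=0}^{p-1}\Big(1-\frac lp\Big)\binom{l+\beta-1}{l}\zeta^l,$$
$$\varphi_R(\zeta)=\frac{\varphi(\zeta)+\varphi(1/\zeta)}2,\qquad\varphi_I(\zeta)=\frac{\varphi(\zeta)-\varphi(1/\zeta)}{2\mathrm i}.$$
For small $\epsilon,s>0$, put $q=1-s$ and
$$\rho=\epsilon(\zeta-q)(\zeta^{-1}-q)\varphi_R,\qquad t=\frac{\varphi_I}{\varphi_R\tan\theta}.\tag{1}$$
Both are real on the unit circle, and
$$\lambda=1-\epsilon(\zeta-q)(\zeta^{-1}-q)\varphi(\zeta).\tag{2}$$
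Thus $\lambda$ has only a simple pole at the origin, although $\rho$ has a pole of order $p$. The next lemma quantifies this difference.

**Lemma 2.** *There are constants $\epsilon,s_0>0$ such that the following hold for all $p\ge1$ and $0<s\le s_0/p$.*

1. *For $\zeta=e^{\mathrm i\xi}$ with $|\xi|\le\pi$, we have $\rho\le\rho_0$, $1-t^2\ge C_0\rho$, and*
$$\rho\ge c\,(s^2+\xi^2)(|\xi|+1/p)^{-\beta}.\tag{3}$$
2. *There are finite Blaschke products $\Phi,\Theta$ such that $\Phi\lambda$, $\Phi/\lambda$, and $\Theta X$ are regular for every product $X$ of at most $m$ of the matrices $\hat P_j$. Moreover,*
$$|\Phi(q)|\ge e^{-Cs},\qquad|\Theta(q)|\ge e^{-Cps}.$$

Let $Z_n$ be the set of $n$-th roots of unity and $e_2=(0,1)^T$. Block $j$ consists of one vector $x^{(j)}_\zeta\in\mathbb C^2\cong\mathbb R^4$ for each $\zeta\in Z_n$. The hard instance is
$$f_n(x)=\frac12\sum_{\zeta\in Z_n}\Big\|e_2-\sum_{j=1}^mG_j(\zeta)^{1/2}x^{(j)}_\zeta\Big\|^2.\tag{4}$$
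The residual of any method on this instance has few poles in the disc.

**Lemma 3.** *Fix $p,s$ as in Lemma 2 and $K,S\ge1$. There is a finite-dimensional space $\mathcal U$ of rational functions without poles on the unit circle, independent of $n$, with the following property. For every output $x$ of a $(K,S)$-method on $f_n$, some $r_2\in\mathcal U$ satisfies*
$$f_n(x)\ge\frac12\sum_{\zeta\in Z_n}|r_2(\zeta)|^2,\qquad r_2(q)=1,\qquad\Phi^K\Theta^{5mS+1}r_2\ \text{ is regular}.$$

Such a function cannot be too small on the circle, which yields the following bound.

**Proposition 1.** *Fix $p,s$ as in Lemma 2, $K,S\ge1$, and $R>0$. There is an $f$ satisfying Assumption 1, with all nonzero Hessian eigenvalues at least $c_1s^2p^\beta$ for a constant $c_1>0$, on which every output $x$ of a $(K,S)$-method satisfies*
$$f(x)-f^*\ge c\,s^2p^\beta R^2e^{-Cs(K+pS)}.$$

Taking $p=\lceil K/S\rceil$ and $s=s_0/K$ gives $s(K+pS)\le3s_0$ and proves the main result of this section.

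**Theorem 1.** *Let $m\ge3$, $0<\omega\le1$, $\ell,R>0$, and $1\le S\le K$. In sufficiently large dimension, there is an $f$ satisfying Assumption 1 on which every output $x$ of a $(K,S)$-method with step size $\omega/\ell$ satisfies*
$$f(x)-f^*\ge c\,\frac{\ell R^2}{K^2}\Big(\frac KS\Big)^\beta.$$

**Consequence for A-CODER.** Lin, Song, and Diakonikolas (2023, Theorem 1) prove the bound $5LR^2/K^2$, where $L$ is the summary Lipschitz constant of their Assumption 2. Their conservative step size makes $\beta$ small, but keeps it bounded away from zero.

**Corollary 1.** *Let $m\ge3$, $L,R>0$, and $1\le S\le K$. There is a convex quadratic with summary Lipschitz constant at most $L$ and a minimizer of norm at most $R$ on which every $(K,S)$-method with step size $2/(5L)$ has error at least*
$$c_m\frac{LR^2}{K^2}\Big(\frac KS\Big)^{1/60},$$
*where $c_m>0$ depends only on $m$.*

## 4 A Matching Algorithm

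Let $N$ be the identity plus the strictly block lower triangular part of $H$, and let $B=N^{-1}H$. Then $T_b(x)=x-N^{-1}(\nabla f(x)+b)$. In particular,
$$Bv=v-T_0(v)+T_0(0),\qquad N^{-1}b=T_0(0)-T_b(0).\tag{5}$$
Once $T_0(0)$ is known, each of these operations costs one cycle, provided $v\in V$ and $b\in W$.

We have $\|H\|\le m$ and $N+N^T\succeq(2-\omega)I+H$. Hence $N$, $N^{-1}$, and $B$ have norms bounded by constants. On directions of small curvature, the nonsymmetry of $N$ is governed by the angle $\theta$.

**Lemma 4.** *For every unit vector $z\in\mathbb C^d$, with $h=z^*Hz$,*
$$\operatorname{Re}z^*Nz\ge1-\frac\omega2+\frac h2,\qquad|\operatorname{Im}z^*Nz|\le\Big(1-\frac\omega2\Big)\tan\theta+C\sqrt h.$$

As a result, $O(p)$ cycles suffice to approximate a resolvent of $B$ at scale $p^{-\alpha}$.

**Lemma 5.** *For each integer $p\ge2$ there is $\mu\in[cp^{-\alpha},Cp^{-\alpha}]$ with the following property. For every $\varepsilon\in(0,1]$ there is a real polynomial $\Psi$ of degree at most $Jp$, where $J=J(m,\omega,\varepsilon)$, such that $\mathcal E=(2\mu I+B)^{-1}-\Psi(B)$ satisfies*
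$$\|\mathcal E\|\le\varepsilon/\mu,\qquad\|B\mathcal E\|\le\varepsilon,\qquad\|B^2\mathcal E\|\le\varepsilon\mu.$$
*Neither $\mu$ nor $\Psi$ depends on $f$.*

Algorithm 1 uses this polynomial to precondition proximal subproblems.

> **Algorithm 1: Cyclic acceleration with occasional corrections**
>
> **Input:** $x_0$; iteration counts $k_{\max},n_0$; $\mu$ and $\Psi$ from Lemma 5.
>
> **Initialization:** $y_0=v_0=x_0$ and $A_0=0$.
>
> **For** $k=1,\dots,k_{\max}$:
> 1. Set $a_k=k/(2\mu)$ and $A_k=A_{k-1}+a_k$.
> 2. Set $x_k=(A_{k-1}y_{k-1}+a_kv_{k-1})/A_k$ and $y=x_k$.
> 3. Repeat $n_0$ times: form $b=\nabla f(y)+\mu(y-x_k)$ with one correction, then compute $y\leftarrow y-\Psi(B)N^{-1}b$ by (5).
> 4. Set $y_k=y$ and, with one correction, $v_k=v_{k-1}-a_k\nabla f(y_k)$.
>
> **Return** $y_{k_{\max}}$.

The bound on $B^2\mathcal E$ makes the number of inner steps independent of $p$, so that no logarithmic factor is lost.

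**Lemma 6.** *There are constants $n_0$ and $\varepsilon$ for which every iteration of Algorithm 1 satisfies*
$$\langle\nabla f(y_k),x_k-y_k\rangle\ge\frac1{2\mu}\|\nabla f(y_k)\|^2.$$

This leads to the matching upper bound.

**Theorem 2.** *Let $m\ge3$, $0<\omega\le1$, $\ell>0$, and $1\le S\le K$. There is a $(K,S)$-method with step size $\omega/\ell$ whose output $x$ satisfies*
$$f(x)-f^*\le C\,\frac{\ell R^2}{K^2}\Big(\frac KS\Big)^\beta$$
*for every $f$ satisfying Assumption 1. Its coefficients are fixed in advance, and each correction evaluates only one full gradient.*

**Linear rates.** The same construction and algorithm determine the linear rate on ill-conditioned problems.

**Theorem 3.** *There is a constant $C_*\ge1$ with the following property. Let $1\le S\le K$, and suppose that*
$$\kappa:=\frac\ell\gamma\ge C_*\Big(\frac KS\Big)^{2-\beta},\qquad\nu:=\frac{K}{\sqrt{\kappa(K/S)^\beta}}\ge1.$$
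*Over functions of unrestricted dimension satisfying Assumptions 1 and 2, the optimal worst-case error of $(K,S)$-methods with step size $\omega/\ell$ lies between $c\gamma R^2e^{-C\nu}$ and $C\gamma R^2e^{-c\nu}$.*

## 5 Discussion

Within Definition 1, A-CODER uses the smallest number of corrections compatible with its rate, up to a constant factor. Correcting once every $p$ cycles multiplies the best attainable error on quadratics by $\Theta(p^\beta)$. The lower bound also applies to smooth and composite convex problems, since these include quadratics. We have proved the matching upper bound only for quadratics.

The model counts departures from a fixed cycle rather than arithmetic operations. A reversed cycle, a blockwise rescaling, or a shift outside $W$ counts as a correction even when it is cheap to compute. Methods that make such changes in every cycle have $S$ of order $K$, and for them we obtain only the classical bound $\Omega(1/K^2)$.

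We have not optimized the dimension or the dependence of the constants on $m$ and $\omega$. The hard Hessians are singular, so the lower bound in Theorem 3 concerns quadratic growth. It does not cover a strongly convex regularizer.

## A Omitted Proofs for the Lower Bound

### Proof of Lemma 1

Write $\delta=1-\omega$ and $\tau=\tan\theta=\frac{1-\delta}{1+\delta}\cot\frac\pi m$. Take a regular $m$-gon of area $\tau/2$ with no horizontal side. List its vertices $(a_j,a_j')$ counterclockwise, with vertices $0$ and $m$ both at the origin. Its squared side length is $\frac{2(1-\delta)}{m(1+\delta)}$. By the shoelace formula, the numbers $\sigma_j=a_{j-1}a_j'-a_ja_{j-1}'$ sum to $\tau$.

For $0\le j\le m$, define
$$h_j=1-\rho\Big(\frac jm+\frac{a_j^2+t^2(a_j')^2}{2}\Big),\qquad\Sigma_j=\sum_{l=1}^j\frac{\sigma_l}{h_{l-1}h_l},\qquad\psi=\frac{\tau}{h_m\Sigma_m},$$
$$u_j=a_j+\mathrm i\psi ta_j',\qquad z_j=h_j(1-\mathrm i\rho t\psi\Sigma_j),\qquad v_j=\begin{pmatrix}\sqrt\rho\,u_j\\z_j\end{pmatrix},\qquad\tilde v_j=\begin{pmatrix}\bar z_j\\-\sqrt\rho\,\bar u_j\end{pmatrix}.$$
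All estimates below are uniform in $|t|\le1$, and $\rho_0$ is taken small. We have $\psi=1+O(\rho)$, $v_0=e_2$, and $v_m=\lambda e_2$. Furthermore,
$$\operatorname{Im}(\rho\,\bar u_{j-1}u_j)=\rho t\psi\sigma_j=-\operatorname{Im}(\bar z_{j-1}z_j).$$
Thus $g_j=v_{j-1}^*v_j$ is real, and $g_j=1+O(\rho)>0$. Set
$$P_j=\frac{v_jv_j^*+\delta\,\tilde v_{j-1}\tilde v_{j-1}^*}{g_j}\succeq0.$$
Since $\tilde v_{j-1}^*v_{j-1}=0$ and $\det[v_j,\tilde v_{j-1}]=-g_j$, we have $P_jv_{j-1}=v_j$ and $\det P_j=\delta$. The product $P_m\cdots P_1$ therefore maps $e_2$ to $\lambda e_2$ and has determinant $\delta^m$. This proves part 2.

The ring $\mathcal R$ is closed under conjugation. A real element of $\mathcal R$ that equals a nonzero constant at $\rho=0$ is invertible in $\mathcal R$. Hence $h_j^{-1},\psi,u_j,z_j,g_j^{-1}\in\mathcal R$. Part 1 follows from
$$\hat P_j=\frac1{g_j}\begin{pmatrix}\rho|u_j|^2+\delta|z_{j-1}|^2&u_j\bar z_j-\delta u_{j-1}\bar z_{j-1}\\\rho(\bar u_jz_j-\delta\bar u_{j-1}z_{j-1})&|z_j|^2+\delta\rho|u_{j-1}|^2\end{pmatrix}.$$

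For part 3, expansion in $\rho$ gives $\|v_j\|^2=1-2\rho j/m+O(\rho^2)$ and
$$\|v_j-v_{j-1}\|^2=\rho\Big(\frac{2(1-\delta)}{m(1+\delta)}-(1-t^2)(a_j'-a_{j-1}')^2\Big)+O(\rho^2).$$
Using $\det(I-P_j)=1+\delta-\operatorname{tr}P_j$, we obtain
$$\begin{aligned}g_j\det(I-P_j)&=\frac{1-\delta}2\big(\|v_{j-1}\|^2-\|v_j\|^2\big)-\frac{1+\delta}2\|v_j-v_{j-1}\|^2\\&=\frac{1+\delta}2\,\rho(1-t^2)(a_j'-a_{j-1}')^2+O(\rho^2).\end{aligned}$$
No side is horizontal, so this is nonnegative when $1-t^2\ge C_0\rho$ and $C_0$ is large.

The eigenvalues of $P_j$ are nonnegative with product $\delta<1$. The smaller one is below $1$, so $\det(I-P_j)\ge0$ forces the larger one to be at most $1$. The smaller one is then at least $\delta$. Thus $0\preceq G_j\preceq\omega I$.

Finally, let $G=\sum_jG_j$ and $y=(y_1,y_2)^T\in\mathbb C^2$. We have $(1-\lambda)e_2=\sum_jG_jv_{j-1}$ and $v_{j-1}^*G_jv_{j-1}=\|v_{j-1}\|^2-g_j=O(\rho)$. Since $|1-\lambda|\ge\rho$, the Cauchy–Schwarz inequality gives
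$$\rho^2|y_2|^2\le C\rho\,y^*Gy.$$
The upper left entry of $G$ is $m\omega+O(\rho)\ge\omega$, so $\sqrt\omega\,|y_1|\le\|G^{1/2}y\|+\sqrt m\,|y_2|$. Together these bounds give $\rho\|y\|^2\le C\,y^*Gy$. ∎

### Proof of Lemma 2

*Part 1.* On the unit circle, $\varphi-1$ is the convolution of the integrable function $(1-\zeta)^{-\beta}$ with the Fejér kernel $\frac1p\big(\frac{\sin(p\xi/2)}{\sin(\xi/2)}\big)^2$. That function takes values in the convex cone $|\arg z|\le\theta$, and its real part is at least $\cos\theta\,|1-\zeta|^{-\beta}$. The kernel is nonnegative and has mass at least $c$ on $[-1/p,1/p]$. Consequently,
$$|\varphi_I|\le(\varphi_R-1)\tan\theta,\qquad\varphi_R\ge1+c(|\xi|+1/p)^{-\beta}.\tag{6}$$
For $s_0\le1/2$ we have $|\zeta-q|^2\ge c(s^2+\xi^2)$, and (3) follows.

The coefficients of $\varphi-1$ decrease from $1$ to $0$. Hence $|(1-\zeta)(\varphi-1)|\le2$ and $|\varphi|\le p+1$ on the circle. It follows that $|\zeta-q|\,|\varphi|\le4+s(p+1)\le5$, and so
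$$\rho\le|1-\lambda|\le10\epsilon,\qquad\rho\,\varphi_R\le25\epsilon.$$
By (6), $1-t^2\ge1-|t|\ge1/\varphi_R\ge\rho/(25\epsilon)$. Part 1 holds for small $\epsilon$.

*Part 2.* Assume $10\epsilon\le1/2$. By (2), $\zeta\lambda-\zeta$ is a polynomial. It has modulus at most $1/2$ on the circle, and hence in the disc. By Rouché's theorem, $\zeta\lambda$ has exactly one zero $\zeta_1$ in the closed disc, and necessarily $|\zeta_1|\le1/2$. Put
$$\Phi(\zeta)=\zeta\,\frac{\zeta-\zeta_1}{1-\bar\zeta_1\zeta}.$$
Both $\Phi\lambda$ and $\Phi/\lambda$ are regular. Since $|\Phi'|\le4$ in the disc, $|\Phi(q)|\ge1-4s$.

The finitely many products $X$ have entries in $\mathcal R$. Let $D(\rho,t)$ be a common real denominator with $D(0,t)\equiv1$. Let the constant $n_1\ge1$ bound the total degrees of $D$ and of all the numerators. Decrease $\epsilon$ so that $1/2\le D\le2$ on the circle, and define
$$Q(\zeta)=\zeta^{2n_1p}\varphi_R(\zeta)^{n_1}D(\rho(\zeta),t(\zeta)).$$
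The Laurent polynomials $\rho,\varphi_R,\varphi_I$ have exponents in $[-p,p]$. Thus $Q$ is a polynomial of degree at most $4n_1p$, and each $QX$ has polynomial entries. The coefficients of $\varphi$ are nonnegative, so $1\le\varphi_R\le\varphi_R(1)$ on the circle. Hence $0<|Q|\le4|Q(1)|$ there.

Write $Q=\Theta Q_0$, where $\Theta$ is the Blaschke product formed from the zeros of $Q$ in the disc. Then $Q_0$ is a polynomial of degree at most $4n_1p$, has no zero in the closed disc, and satisfies $|Q_0|=|Q|$ on the circle. Therefore $\Theta X=QX/Q_0$ is regular.

Bernstein's inequality bounds both $|Q'|$ and $|Q_0'|$ by $16n_1p|Q(1)|$ in the disc. Thus
$$|\Theta(q)|=\frac{|Q(q)|}{|Q_0(q)|}\ge\frac{1-16n_1ps}{1+16n_1ps}.$$
Both exponential bounds follow for small $s_0$. ∎

### Proof of Lemma 3

Let $w=(w_1,\dots,w_m)$ be a tuple of $\mathbb C^2$-valued rational functions without poles on the circle. Say that $w$ *represents* $x$ if
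$$x^{(j)}_\zeta=G_j(\zeta)^{1/2}\Lambda(\zeta)w_j(\zeta)\qquad(j\in[m],\ \zeta\in Z_n).$$
Put $r(w)=e_2-\sum_j\hat G_jw_j$, with components $r_1,r_2$. The residual in (4) is $\Lambda r(w)$. Hence $f_n(x)\ge\frac12\sum_\zeta|r_2(\zeta)|^2$, and $\nabla f_n(x)$ is represented by $(-r(w),\dots,-r(w))$.

Define
$$\mathcal M(k,l)=\big\{w:\ \Phi^k\Theta^lr_1,\ \ \Phi^k\Theta^{l+1}r_2,\ \ \Phi^k\Theta^{l+2}w\ \text{ are regular}\big\}.$$
These sets increase with $k$ and $l$. They are linear spaces, because $r(w)-e_2$ is linear in $w$ and $e_2$ is regular. By Lemma 2,
$$\Phi^k\Theta^lw\text{ is regular}\quad\Longrightarrow\quad w\in\mathcal M(k,l+1).\tag{7}$$
We follow each operation on representatives.

*A cycle with zero shift.* Updating block $j$ adds the current $r$ to $w_j$ and multiplies $r$ by $\hat P_j$. With $X=\hat P_m\cdots\hat P_1$, Lemma 1 shows that a whole cycle produces
$$w_j^+=w_j+\hat P_{j-1}\cdots\hat P_1r,\qquad r_1^+=\frac{(1-\omega)^m}{\lambda}r_1,\qquad r_2^+=X_{21}r_1+\lambda r_2.$$
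By Lemma 2, this maps $\mathcal M(k,l)$ into $\mathcal M(k+1,l)$. The second index does not increase.

*One round of a correction.* If $w\in\mathcal M(k,l)$ represents $x$, the representatives of $E_jx$ and $E_j\nabla f_n(x)$ become regular after multiplication by $\Phi^k\Theta^{l+2}$. By (7), they belong to $\mathcal M(k,l+3)$.

*The effect of a shift.* Let $w^b\in\mathcal M(k,l)$ represent $b$. The difference $T_b(x)-T_0(x)$ does not depend on $x$. It is represented by the tuple $\Delta$ defined by
$$\Delta_j=-w^b_j-\sum_{j'<j}\hat G_{j'}\Delta_{j'}.$$
By induction on $j$, $\Phi^k\Theta^{l+j+1}\Delta_j$ is regular. Thus $\Delta\in\mathcal M(k,l+m+2)$.

Since $3m+m+2\le5m$, induction on the operations gives the following invariant. After $k$ cycles and $l$ corrections, every vector of $V$, and every difference $T_b(0)-T_0(0)$ with $b\in W$, has a representative in $\mathcal M(k,5ml)$.

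The output therefore has a representative $w\in\mathcal M(K,5mS)$. Since $\Phi(q)\Theta(q)\ne0$, this $w$ has no pole at $q$. Also $\varphi_R(q)>0$, so $t(q)$ is finite, while $\rho(q)=0$. By part 1 of Lemma 1, the second row of every $\hat G_j(q)$ vanishes. Hence $r_2(q)=1$.

All the operations on representatives are affine maps that do not depend on $n$. Taking spans of their images preserves finite dimensionality, and there are finitely many orders of cycles and corrections. All representatives constructed above thus lie in one finite-dimensional space that does not depend on $n$. Let $\mathcal U$ be the span of their functions $r_2$. ∎

### Proof of Proposition 1

By Lemmas 1 and 2, the diagonal Hessian blocks of $f_n$ are at most $\omega I$, and $\min f_n=0$. The nonzero Hessian eigenvalues are the eigenvalues of the matrices $\sum_jG_j(\zeta)$, and are at least $c\min\rho$. Considering $|\xi|\le1/p$ and $|\xi|\ge1/p$ separately in (3), and using $s\le1/p$, gives $\min\rho\ge cs^2p^\beta$.

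The minimizer of least norm satisfies $\|x^*\|^2\le C\sum_{\zeta\in Z_n}1/\rho(\zeta)$. For large $n$, convergence of Riemann sums, (3), and $\beta<1$ give
$$\frac{\|x^*\|^2}{n}\le C\int_{\mathbb R}\frac{|\xi|^\beta+p^{-\beta}}{s^2+\xi^2}\,d\xi\le C\Big(s^{\beta-1}+\frac1{sp^\beta}\Big)\le\frac{C}{sp^\beta}.\tag{8}$$

Because $\mathcal U$ is finite-dimensional, we can also take $n$ so large that
$$\frac1n\sum_{\zeta\in Z_n}|r(\zeta)|^2\ge\frac12\|r\|_2^2\qquad\text{for all }r\in\mathcal U.$$
Here $\|\cdot\|_2$ is the $L^2$ norm for normalized arc length on the circle.

Given an output $x$, take $r_2$ from Lemma 3 and put $F=\Phi^K\Theta^{5mS+1}r_2$. Cauchy–Schwarz applied to the Taylor series of $F$ gives $\|F\|_2^2\ge(1-q^2)|F(q)|^2$. Since $\|F\|_2=\|r_2\|_2$ and $1-q^2\ge s$, Lemma 2 yields
$$f_n(x)\ge\frac{ns}4\,e^{-Cs(K+pS)}.\tag{9}$$
Multiplying the target $e_2$ in (4) by $R/\|x^*\|$ scales all attainable points by that factor and their errors by its square. Combining (8) and (9) completes the proof. ∎

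### Proof of Corollary 1

The summary constant is defined from positive semidefinite matrices $Q^j$ satisfying
$$\|\nabla^{(j)}f(x)-\nabla^{(j)}f(y)\|^2\le(x-y)^TQ^j(x-y).$$
Its square is $2\big\|\sum_j[(Q^j)_{\ge j}+(Q^j)_{\ge j+1}]\big\|$, where $(\cdot)_{\ge l}$ sets the first $l-1$ block rows and columns to zero.

Under Assumption 1, take $Q^j=HE_jH$. Every block of $H$ has norm at most $\ell$, so $\|(Q^j)_{\ge l}\|\le(m-l+1)\ell^2$. The summary constant is therefore at most $\sqrt2\,m\ell$, for any labeling of the blocks.

Apply Theorem 1 with $\ell=L/(\sqrt2\,m)$ and $\omega=\sqrt2/(5m)$. Since $m^{-1}\cot(\pi/m)$ increases with $m$,
$$\tan\theta\ge\frac{\sqrt2}{10m}\cot\frac\pi m\ge\frac{\sqrt2}{30\sqrt3}.$$
This gives $\beta>0.017>1/60$. ∎

## B Omitted Proofs for the Matching Algorithm

### Proof of Lemma 4

The first bound follows from $N+N^T\succeq(2-\omega)I+H$. For the second, let $u_j=H^{1/2}E_jz$. Then
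$$\sum_j\|u_j\|^2\le\omega,\qquad\Big\|\sum_ju_j\Big\|^2=h,\qquad\operatorname{Im}z^*Nz=\operatorname{Im}\sum_{j>l}u_j^*u_l.$$
Subtract from each $u_j$ the mean of these vectors. This changes the last sum by at most $C\sqrt h$ and does not increase $\sum_j\|u_j\|^2$.

We can now write $u_j=v_j-v_{j-1}$ with $v_0=v_m=0$. Let $\hat v_l$ be the unitary discrete Fourier transform of $(v_j)$ over $\mathbb Z/m\mathbb Z$. Then
$$\Big|\operatorname{Im}\sum_{j>l}u_j^*u_l\Big|=\Big|\operatorname{Im}\sum_jv_j^*v_{j-1}\Big|\le\sum_{l=1}^{m-1}\Big|\sin\frac{2\pi l}m\Big|\,\|\hat v_l\|^2,$$
whereas $\sum_j\|u_j\|^2=\sum_l4\sin^2(\pi l/m)\|\hat v_l\|^2$. The ratio of corresponding coefficients is $\frac12|\cot(\pi l/m)|\le\frac12\cot(\pi/m)$. The claim follows because $\frac\omega2\cot\frac\pi m=(1-\frac\omega2)\tan\theta$. ∎

### Proof of Lemma 5

For $|u|<1$ and a small constant $\epsilon_1\le1/4$, define
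$$\chi(u)=\epsilon_1\big((1-u)^{-\alpha}-1\big)+\tfrac14\big((1-u)^{-\alpha/2}-1\big).$$

*A resolvent bound.* We claim that $Y(u)=(I+\chi(u)B)^{-1}$ exists and satisfies
$$\|Y(u)\|\le C\,\frac{|1-u|}{1-|u|}.\tag{10}$$
Let $\phi=\arg(1-u)\in(-\pi/2,\pi/2)$, so that $\cos\phi\ge(1-|u|)/|1-u|$. Since $Y=(N+\chi H)^{-1}N$, it suffices to prove $|z^*(N+\chi H)z|\ge c\cos\phi$ for every unit vector $z$.

Put $h=z^*Hz$. By Lemma 4, $z^*Nz-(\epsilon_1+\frac14)h=w+\mathrm ie$, where $\operatorname{Re}w\ge\frac12$, $|\arg w|\le\theta$, and $e$ is real with $|e|\le C\sqrt h$. Thus
$$z^*(N+\chi H)z=w+\mathrm ie+\epsilon_1h(1-u)^{-\alpha}+\tfrac14h(1-u)^{-\alpha/2}.\tag{11}$$
The last term has nonnegative real part. If $\alpha|\phi|\le\pi/2$ or $\epsilon_1h|1-u|^{-\alpha}\le1/4$, the real part of (11) is at least $1/4$.

Otherwise, assume $\phi>0$, the other sign being symmetric. Multiply (11) by $\exp(\mathrm i\alpha\phi)$ and take the imaginary part. The third term contributes zero. The last term contributes
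$$\tfrac14h|1-u|^{-\alpha/2}\sin(\alpha\phi/2)\ge\frac{\sqrt h}{8\sqrt{2\epsilon_1}},$$
which is at least $|e|$ when $\epsilon_1$ is small. Since $\theta=\pi-\alpha\pi/2$ and $\alpha>1$,
$$\frac\pi2-\theta\le\alpha\phi+\arg w\le\frac\pi2+\phi.$$
The first term therefore contributes at least $\frac12\min\{\cos\theta,\cos\phi\}$. This proves (10).

*Truncation.* Let $F_0=\chi Y$, $F_1=-Y$, and $F_2=-BY$. Then
$$BF_0=I+F_1,\qquad B^2F_0=B+F_2.\tag{12}$$
These three functions satisfy
$$\|F(u)\|\le C\,\frac{|1-u|^{a+1}}{1-|u|}\tag{13}$$
with $a=-\alpha$, $0$, and $\alpha$, respectively. For $F_2$, use $BY=(I-Y)/\chi$ in a fixed neighborhood of $u=1$, where $|\chi|\ge c|1-u|^{-\alpha}$, and use $\|B\|\le C$ elsewhere. The constant function $1$ also satisfies (13), with $a=0$.

For any of these four functions, write $(1-u)^{-5}F(u)=\sum_kF^{[k]}u^k$. For $k\ge2$, Cauchy's formula on $|u|=1-1/k$ gives
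$$\|F^{[k]}\|\le Ck\int_{-\pi}^{\pi}(|\xi|+1/k)^{a-4}\,d\xi\le Ck^{4-a}.$$
Let $u_0=1-1/p$, and for an integer $J$ define
$$\mathcal T[F]=p^{-5}\sum_{k\le Jp}F^{[k]}u_0^k.$$
The untruncated sum equals $F(u_0)$, so
$$\|F(u_0)-\mathcal T[F]\|\le Cp^{-5}\sum_{k>Jp}k^{4-a}e^{-k/p}\le Ce^{-J/2}p^{-a}.$$
In particular, $|1-\mathcal T[1]|\le Ce^{-J/2}$. Also $\|F(u_0)\|\le Cp^{-a}$ by (13). For large $J$, it follows that
$$\Big\|F(u_0)-\frac{\mathcal T[F]}{\mathcal T[1]}\Big\|\le Ce^{-J/2}p^{-a}.\tag{14}$$

Set $2\mu=1/\chi(u_0)$ and $\Psi(B)=\mathcal T[F_0]/\mathcal T[1]$. Then $\mu$ is of order $p^{-\alpha}$, and $F_0(u_0)=(2\mu I+B)^{-1}$. Because $\chi(0)=0$, the expansion $F_0=\sum_{l\ge0}(-1)^l\chi^{l+1}B^l$ near $u=0$ shows that $\Psi$ is a real polynomial of degree at most $Jp$, independent of $f$.

The linear expression inside the norm in (14) vanishes on constants. By (12), its values at $F_0,F_1,F_2$ are $\mathcal E,B\mathcal E,B^2\mathcal E$. Taking $J$ large enough completes the proof. ∎

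### Proof of Lemma 6

Let $H_\mu=H+\mu I$ and $M=2\mu N+H=N(2\mu I+B)$. Let $\hat y$ minimize $f(y)+\frac\mu2\|y-x_k\|^2$. In the inner loop, $b=H_\mu(y-\hat y)$. Each inner step therefore multiplies $y-\hat y$ by $Z+Z'$, where
$$Z=M^{-1}(M-H_\mu),\qquad Z'=\mathcal E(B+\mu N^{-1}).$$
Since $M+M^T\succeq2H_\mu$, we have $\|M^{-1}\|\le1/\mu$. Also $\|M-H_\mu\|\le C\mu$, and hence $\|H_\mu M^{-1}\|\le C$. Using $H_\mu=NB+\mu I$ and Lemma 5, we obtain
$$\|H_\mu Z\|\le C\mu,\qquad\|H_\mu Z'\|\le C\varepsilon\mu.\tag{15}$$
In particular, $\|Z\|\le C$ and $\|Z'\|\le C\varepsilon$.

Write $\|e\|_\mu^2=e^TH_\mu e$, and let $v=M^{-1}H_\mu e$. The standard energy identity for a matrix splitting gives
$$\|Ze\|_\mu^2=\|e\|_\mu^2-v^T(M+M^T-H_\mu)v\le\|e\|_\mu^2-\|v\|_\mu^2.$$
Moreover, $\|e\|_\mu^2=e^TMv\le C\|e\|_\mu\|v\|_\mu$. Thus $Z$ contracts $\|\cdot\|_\mu$ by a constant factor $\varrho<1$. By (15),
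$$\|Z^ne\|\le\mu^{-1/2}\varrho^{n-1}\|Ze\|_\mu\le\mu^{-1}\varrho^{n-1}\|H_\mu Ze\|\le C\varrho^{n-1}\|e\|.$$

Choosing first $n_0$ large and then $\varepsilon$ small makes $\|(Z+Z')^{n_0-1}\|$ smaller than any prescribed constant. By (15), we can therefore ensure that $\|H_\mu(Z+Z')^{n_0}\|\le\mu/2$. This implies $\|y_k-\hat y\|\le\frac12\|x_k-\hat y\|$, and consequently
$$\|\nabla f(y_k)+\mu(y_k-x_k)\|\le\frac\mu2\|x_k-\hat y\|\le\mu\|y_k-x_k\|.$$
Squaring and expanding proves the lemma. ∎

### Proof of Theorem 2

The argument works from any $x_0\in V$ with $\|x_0-x^*\|\le R$. Write $g_k=\nabla f(y_k)$ and
$$\Gamma_k=A_k(f(y_k)-f^*)+\tfrac12\|v_k-x^*\|^2.$$
We have $A_k=k(k+1)/(4\mu)\ge\mu a_k^2$. Convexity and Lemma 6 give
$$\begin{aligned}\Gamma_k-\Gamma_{k-1}&\le\langle g_k,A_ky_k-A_{k-1}y_{k-1}-a_kx^*\rangle-a_k\langle g_k,v_{k-1}-x^*\rangle+\tfrac12a_k^2\|g_k\|^2\\&=A_k\langle g_k,y_k-x_k\rangle+\tfrac12a_k^2\|g_k\|^2\le0.\end{aligned}$$
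Therefore $f(y_k)-f^*\le2\mu R^2/k^2$.

Take $p=2\lceil K/S\rceil\le4K/S$. For a constant $C_1$, each outer iteration costs at most $C_1$ corrections and $C_1K/S$ cycles, including the computation of $T_0(0)$. If $S\ge C_1$, run $\lfloor S/C_1\rfloor$ iterations. The error is at most
$$\frac{CR^2}{p^\alpha S^2}\le\frac{CR^2}{K^2}\Big(\frac KS\Big)^\beta.$$

If $S<C_1$, it suffices to obtain error $CR^2K^{-\alpha}$ without corrections. Apply Lemma 5 with $\varepsilon=1$ and $p=\lfloor(K-2)/J\rfloor$. If this value of $p$ is below $2$, then $K$ is bounded by a constant and we output $x_0$. Otherwise we output
$$y=x_0-\Psi(B)\big(x_0-T_0(x_0)\big),$$
which takes at most $Jp+2\le K$ cycles. Its error vector is
$$e=y-x^*=\big(2\mu(2\mu I+B)^{-1}+\mathcal EB\big)(x_0-x^*).$$
Since $\|(2\mu I+B)^{-1}\|=\|M^{-1}N\|\le C/\mu$, Lemma 5 gives $\|e\|\le CR$ and $\|Be\|\le C\mu R$. Hence
$$f(y)-f^*=\tfrac12e^TNBe\le C\mu R^2\le CR^2K^{-\alpha}.\qquad∎$$

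### Proof of Theorem 3

For the lower bound, take $p=\lceil K/S\rceil$ and define $s$ by $c_1s^2p^\beta=\gamma$. The assumption on $\kappa$ gives $s\le s_0/p$ when $C_*$ is large. Moreover, $s(K+pS)\le3sK\le C\nu$. Proposition 1 gives the claim.

For the upper bound, note that $\nu^2=K^{2-\beta}S^\beta/\kappa\le S^2$. Split the budget into $n\le S$ stages, each with $\lfloor K/n\rfloor$ cycles and $\lfloor S/n\rfloor$ corrections. In each stage, run the method of Theorem 2 from the previous output. A stage that starts at distance $D$ from the set of minimizers ends with error at most $Cn^2\gamma D^2/\nu^2$.

Choose a large constant $C_2\ge1$. If $\nu\ge C_2$, take $n=\lfloor\nu/C_2\rfloor$, so that this error is at most $\gamma D^2/8$. By Assumption 2, each stage then halves the distance to the minimizers. The final error is at most $\gamma R^24^{-n}\le C\gamma R^2e^{-c\nu}$. If $1\le\nu<C_2$, a single stage gives the same bound after adjusting $C$. ∎
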